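# Almost Reliable Work against Ordered and Delayed Adversaries on a Shared Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Do-All problem, $p$ synchronous crash-prone stations must perform $t$ tasks. On a shared channel, an algorithm that never misses a task needs work $\Omega(t+p\sqrt t)$, even when nothing crashes. Klonowski, Kowalski and Mirek nearly attained this bound when crashes follow a partial order of small thickness, or are decided one round late. We ask what these restrictions are worth to an algorithm that may miss a task with probability $\varepsilon$.

Suppose that at most $f<p$ stations crash, following an unknown order of thickness at most $k$, and that the algorithm knows $f$ and $k$. Let $q=p/(p-f)$. For every constant $\varepsilon\in(0,1)$, the optimal expected work on the channel without collision detection is
$$\Theta\Big(t+p+q\min\{k,q,t\}+\min\{q\sqrt t,\ t\log t+k\sqrt{qt}\}\Big).$$
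For $t=p$, $f=p-1$ and a linear order this is $\Theta(p\log p)$, whereas reliable algorithms need $\Omega(p^{3/2})$. In the algorithm, a small committee certifies the work of stations that never report it. The lower bound $\Omega(\min\{q\sqrt t,k\sqrt{qt}\})$ holds even with collision detection. Against the one-round-delayed adversary with up to $p-1$ crashes we obtain work $O(p+t\log t)$ for constant $\varepsilon$, which is optimal when $t\log^2t\le p^2$.

**Keywords:** Do-All, Shared channel, Ordered adversaries, Delayed adversaries, Crash failures, Monte Carlo algorithms, Work complexity.

## 1 Introduction

The Do-All problem of Dwork, Halpern and Waarts [6] asks $p$ crash-prone stations to perform $t$ independent, idempotent unit tasks. The cost of a solution is its *work*, the total number of steps taken by the stations, idle steps included [10]. We study it on a shared channel, where a message gets through only if no other station transmits in the same round.

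Previous algorithms for this setting never miss a task. Those that tolerate every crash pattern with a survivor are called *reliable*, and they need work $\Omega(t+p\sqrt t)$ [3]. The reason is that a transmission in round $i$ can vouch for at most $i$ tasks, so confirming all tasks takes $\Omega(\sqrt t)$ rounds.

Klonowski, Kowalski and Mirek [12] introduced *ordered* adversaries, whose crashes must respect a hidden partial order. They used the order to keep leaders alive. But the order also provides evidence: if a station is alive, so is every station after it. One transmission thus speaks for many silent stations, although nobody knows for which. This evidence is only statistical, so it cannot take a reliable algorithm below $p\sqrt t$. This leads to our question.

*How much work is needed against ordered and delayed adversaries if all tasks have to be performed only with probability $1-\varepsilon$?*

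### 1.1 Previous work

Chlebus, Kowalski and Lingas [3] proved the bound $\Omega(t+p\sqrt t)$ and matched it on the channel with collision detection by algorithm Groups-Together. Without collision detection, they showed that $f$ adaptive crashes lead to work $\Theta(t+p\sqrt t+p\min\{f,t\})$. Clementi, Monti and Silvestri [4] obtained $\Theta(t+F\min\{t,F\})$ for deterministic protocols that have to tolerate only $F$ crashes.

The closest work is [12]. It gives three reliable algorithms: ROBAL for linear orders, GrubTEch for orders of thickness $k$, and GILET for the one-round-delayed (1-RD) adversary. Table 1 lists their bounds. Klonowski, Kowalski, Mirek and Wong [13] treated jobs of arbitrary length. For unit jobs, their Las Vegas algorithm has work $O(t+p\sqrt t)$ against a non-adaptive adversary. We know of no earlier study of Do-All on a shared channel with a positive error probability.

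### 1.2 Related work

For Do-All in other models see the book [8] and the recent paper [7]. Kowalski and Mirek [14] studied consensus against ordered adversaries, and Robinson, Scheideler and Setzer [16] against late ones. Bienkowski et al. [1] allowed a small error in mutual exclusion on a shared channel.

Several of our ingredients are borrowed.

- Recruiting leaders by random transmissions, and letting them work and report, follows ROBAL.
- Delegating a problem to about $p/(p-f)$ random stations appears in [14].
- Lemma 1 is an $\varepsilon$-net argument [9], close in spirit to Kleinberg's failure detection sets [11].
- Theorem 3 hides an attack in cover noise with the same distribution, as in steganography [2].

### 1.3 Our results

Let $q=p/(p-f)$. For every constant $\varepsilon\in(0,1)$ and known $k$ and $f$, we prove that the optimal expected work against the $k$-Thick-Ordered $f$-Bounded adversary, without collision detection, is
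$$\Theta\Big(t+p+q\min\{k,q,t\}+\min\{q\sqrt t,\ t\log t+k\sqrt{qt}\}\Big).\tag{1}$$

The case $f=p-1$ can be compared directly with reliable algorithms.

| adversary | reliable, lower bound [3, 12] | reliable, upper bound [12] | constant error, this paper |
|---|---|---|---|
| Linearly-Ordered | $t+p\sqrt t$ | $t+p\sqrt t\log p$ | $\Theta(t+p+\min\{p\sqrt t,\,t\log t\})$ |
| $k$-Thick-Ordered | $t+p\sqrt t+p\min\{k,t\}$ | $t+p\sqrt t+p\min\{k,t\}\log p$ | $\Theta(t+p\min\{k,t\}+\min\{p\sqrt t,\,t\log t+k\sqrt{pt}\})$ |
| 1-RD | $t+p\sqrt t$ | $t+p\sqrt t\log^2p$ | $O(p+t\log t)$, tight if $t\log^2t\le p^2$ |

*Table 1: Expected work without collision detection, for $f=p-1$ and $k<p$.*

Three consequences for $f=p-1$ deserve mention.

1. **Thin orders remove the term $p\sqrt t$.** This persists for polynomially small error, where our algorithm has work $O((t+p)(k+\log(t+p)))$.
2. **There is a threshold at thickness $\sqrt p$.** Below it, $p\sqrt t$ gives way to $t\log t+k\sqrt{pt}$ when that is smaller. From $k=\sqrt p$ on, the lower bound for reliable algorithms holds even at error $0.99$.
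3. **Thickness matters under collision detection too.** There, reliable algorithms have complexity $\Theta(t+p\sqrt t)$ for every $k$. With constant error and $t\ge p$, the complexity is $\Theta(t+\min\{p\sqrt t,\,t\log t+k\sqrt{pt}\})$.

Here is the intuition for $k\sqrt{pt}$. If each task is given to $m$ random stations, suppressing one task costs the adversary about $m$ of its $k$ chains. A poll of about $k$ stations notices such a loss. The adversary can therefore cause about $k/m$ alarms, each wasting $k$ rounds. The total $tm+pk^2/m$ is smallest at $m=k\sqrt{p/t}$.

### 1.4 Document structure

Section 2 gives the model and Section 3 the recruiting procedure. Section 4 presents algorithm CARAT for ordered adversaries, and Section 5 proves matching lower bounds. Section 6 treats the 1-RD adversary and Section 7 collision detection. Section 8 concludes.

## 2 Shared channel model and the Do-All problem

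### 2.1 Stations and communication

The stations have identifiers $1,\dots,p$ and a global clock. A station is *running* if it has neither crashed nor halted. In a round, a running station tosses private coins, may perform one task, may transmit, receives the channel feedback, and may then halt. Giving tasks and transmissions separate rounds, as in [12], changes work only by a constant factor.

If exactly one station transmits, all running stations hear the message, the sender included. Otherwise they hear nothing. With *collision detection* they can also tell a collision from silence. Our algorithms use no collision detection and send $O(\log p)$-bit messages. Our lower bounds allow messages of any length.

### 2.2 Adversaries

Before the execution, the *$k$-Thick-Ordered $f$-Bounded* adversary chooses at most $f<p$ crash-prone stations. It also chooses a partial order on them with no anti-chain larger than $k$. In each round it sees all coins tossed so far, including the current ones, and may crash stations before they act. The set of crashed stations must remain downward closed. Crashing a halted station is allowed and has no visible effect. The case $k=1$ is the *Linearly-Ordered* adversary.

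The *1-RD* adversary obeys no order and may crash up to $p-1$ stations. It chooses the crashes of a round before seeing that round's coins. An *oblivious* adversary fixes all crashes in advance, so it is both Linearly-Ordered and 1-RD.

### 2.3 Complexity measure and reliability

The work of an execution is the sum, over all stations, of the number of rounds they execute. The work of an algorithm is the maximum of its expected work over the given class of adversaries.

An algorithm is *$\varepsilon$-reliable* if, against each adversary in the class, all tasks are performed with probability at least $1-\varepsilon$. It knows $t,p,f,k,\varepsilon$, but not the crash-prone set or the order. As in [12], outcomes of tasks need not be disseminated. We write $q=p/(p-f)$, and $\log$ has base 2.

## 3 Useful algorithmic tools

By Dilworth's theorem [5], the crash-prone stations can be partitioned into at most $k$ chains. Put the remaining stations on top of one chain. This gives the only property of the order that we use.

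**Fact 1.** *The stations are partitioned into at most $k$ chains, and the non-crashed stations always form a top segment of each chain.*

**Fact 2** (Chernoff bounds, see [15]). *If $X$ is binomial, then $\Pr[X\le \mathbb EX/2]\le e^{-\mathbb EX/8}$, and $\Pr[X\ge y]\le2^{-y}$ for $y\ge6\,\mathbb EX$.*

**Procedure Recruit$(N,R)$.** For $200R$ rounds, every running station transmits its identifier with probability $1/N$. The distinct stations heard are the *members* of a list COMMITTEE. The *quorum* is $g=\min\{R,\lceil N/8\rceil\}$.

In the next two lemmas, $A$ is the set of stations running when the procedure starts. We assume that $A$ lies in at most $k\le R$ chains and that none of its stations halts during the period considered. Crashed stations are imagined to keep tossing coins.

**Lemma 1.** *Let $|A|\le N$. With probability at least $1-2^{-R}$, at every moment after the procedure at which more than $N/2$ stations are running, at least $g$ members are running.*

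*Proof.* Restrict the chains to $A$ and cut each from the top into blocks of size $\lceil N/(4k)\rceil$. There are at most $4k$ full blocks. By Fact 1, the running set is a union of full blocks together with fewer than $N/(4k)$ further stations per chain. If it has more than $N/2$ stations, it therefore contains a union $U$ of full blocks with $|U|>N/4$. There are at most $2^{4k}$ such unions.

Fix $U$. Call a round a *hit* if exactly one station of $A$ tosses heads, this station is in $U$, and it has produced no earlier hit. While there are fewer than $g$ hits, more than $N/8$ stations of $U$ are eligible. The next round is then a hit with probability at least
$$\frac N8\cdot\frac1N\Big(1-\frac1N\Big)^{N-1}>\frac1{22}.$$
So, for $X\sim\mathrm{Bin}(200R,1/22)$, the probability of fewer than $g$ hits is at most
$$\Pr[X<R]\le2^R\,\mathbb E2^{-X}\le2^Re^{-200R/44}\le2^{-5R}.$$
If all of $U$ is still running, each hit has produced a different running member. A union bound over $U$ finishes the proof. ∎

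The adversary can bias the committee by crashing colliding stations. The next lemma shows that the members are still spread out.

**Lemma 2.** *Let $h=\lfloor N/(2^{19}R)\rfloor\ge1$. With probability at least $1-2^{-R/2}$, all but at most $R/2$ members $w$ can be assigned pairwise disjoint sets $B(w)\subseteq A$, each consisting of $h$ stations above $w$ in its chain.*

*Proof.* Cut the chains, restricted to $A$, from the top into blocks of size $h$. At the start of a round, call a station *spoiled* if its block is a top block or already contains a member. At most $(k+200R)h\le201Rh$ stations are spoiled, so one of them tosses heads with probability at most $201/2^{19}$.

The number of rounds in which this happens is dominated by a binomial variable of mean below $R/12$. By Fact 2, it reaches $R/2$ with probability at most $2^{-R/2}$. The members that were unspoiled when first heard lie in different blocks, none of them a top block. Assign to each the block directly above its own. ∎

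## 4 CARAT — Committee Audits of Randomly Allocated Tasks

### 4.1 Description of CARAT

Let $\ell=\lceil\log(8/\varepsilon)\rceil$, let $Q$ be the least power of two that is at least $\min\{p,6q\ell\}$, and let $\Lambda=\ln(3tQ/\varepsilon)$. Throughout this section, replace $k$ by $\min\{k,Q\}$.

Stations keep the list COMMITTEE and a list TASKS of outstanding tasks. Both depend only on channel feedback, so all copies agree. In a *roll call*, the designated members transmit one at a time, and those not heard are deleted from COMMITTEE.

**Algorithm CARAT.**

1. Volunteer with probability $\min\{1,\ell/(p-f)\}$. Otherwise halt.
2. For $s=0,1,\dots,\log Q$, execute *sweep* $s$. Put $N_s=Q/2^s$ and $R=R_s=2(k+\ell+3s)$. For $N=Q,Q/2,\dots,N_s$, run Audited-Epoch$(N,R)$ if $N\ge2^{19}R^2$, and Direct-Epoch$(N,R)$ otherwise.
3. Halt as soon as TASKS is empty, or after the last sweep.

**Procedure Audited-Epoch$(N,R)$.** Run Recruit$(N,R)$, whose quorum here is $R$. Let $h$ be as in Lemma 2 and put
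$$m=200\Lambda+R\sqrt{N/t}.$$
While COMMITTEE has at least $R$ members, repeat the following *phase*.

1. The *batch* consists of the first $\lceil NR/m\rceil$ outstanding tasks, or of all of them if fewer remain. Let $b$ be its size.
2. For $\lceil mb/(hR)\rceil$ rounds, every running station performs an independent uniformly random task of the batch.
3. Hold a roll call of all members. If fewer than $\theta=\min\{m,R\}/8$ are missing, *accept* the batch and remove it from TASKS. Otherwise *reject* it, leaving TASKS unchanged.

**Procedure Direct-Epoch$(N,R)$.** Run Recruit$(N,R')$ with $R'=R+\lceil\sqrt t\rceil$, and let $g$ be its quorum. While COMMITTEE has at least $g$ members, repeat the following phase.

1. Put $z=|\mathrm{TASKS}|$ and $a=\min\{g,\lceil\sqrt z\rceil\}$. Split the first $\min\{z,a^2\}$ outstanding tasks as evenly as possible among the first $a$ members.
2. These members perform their shares in $a$ rounds.
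3. Hold a roll call of these members, and remove from TASKS the shares of those who answer.

The variant **CARAT-D** uses Direct-Epoch for every $N$.

### 4.2 Analysis of CARAT

Let $\nu$ be the number of volunteers. Either $Q\ge p$, or $Q\ge6\,\mathbb E\nu$ and $Q\ge\ell$. By Fact 2,
$$\Pr[\nu\ge y]\le2^{-y}\ \text{ for } y>Q,\qquad \Pr[\nu>Q]\le 2^{-\ell}.\tag{2}$$
If $\nu\le Q$, the volunteers lie in at most $k$ chains even after our replacement of $k$. All surviving volunteers halt together, so Section 3 applies.

Call an epoch *bad* in either of two cases:

- it starts with at most $N$ running stations and the conclusion of Lemma 1 fails;
- it is audited and the conclusion of Lemma 2 fails.

Given $\nu\le Q$, an epoch of sweep $s$ is bad with probability at most $2^{-R_s}+2^{-R_s/2}\le2^{-\ell}8^{-s}$.

Running members are never deleted. Hence an epoch that is not bad and starts with at most $N$ running stations either empties TASKS or ends with at most $N/2$. Induction over the epochs of a sweep gives:

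$(\ast)$ *If $\nu\le Q$ and sweep $s$ has no bad epoch, then it empties TASKS or ends with at most $N_s/2$ running stations.*

**Lemma 3.** *Condition on any history up to the start of an audited phase, and suppose that the committee satisfies the conclusion of Lemma 2. For each task $x$ of the batch, the probability that the batch is accepted while $x$ is not performed is at most $e^{-m/40}$.*

*Proof.* Fix $R/2$ listed members $w$ that have sets $B(w)$. Say that $w$ is *exposed* if some station of $B(w)$ draws $x$ in this phase, counting the imaginary draws of crashed stations. If $x$ is not performed, every station that drew it has crashed. By Fact 1, every exposed member then misses the roll call. So it suffices to bound the probability that fewer than $\theta$ members are exposed.

Each set $B(w)$ makes at least $mb/R$ draws, and the sets are disjoint. The members are therefore exposed independently, each with probability at least $1-e^{-m/R}$.

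If $m\le R$, the expected number exposed is at least $m/4$, and Fact 2 gives the bound $e^{-m/32}$. If $m>R$, more than $3R/8$ of the $R/2$ members must be unexposed. This has probability at most $2^{R/2}e^{-3m/8}\le e^{-m/40}$. ∎

**Lemma 4.** *CARAT and CARAT-D are $\varepsilon$-reliable.*

*Proof.* We exclude four events.

1. None of the stations that are not crash-prone volunteers. This has probability at most $e^{-\ell}\le\varepsilon/8$.
2. $\nu>Q$. By (2), this has probability at most $\varepsilon/8$.
3. $\nu\le Q$ and some epoch is bad. This has probability at most $2^{-\ell}\sum_s(s+1)8^{-s}\le\varepsilon/4$.
4. A committee satisfying Lemma 2 accepts a batch containing an unperformed task.

For the last event, note that audited epochs occur only if $Q\ge2^{19}$. There are then at most $Q$ epochs. Each audited epoch has at most $200R\le Q$ rejections, since a rejection deletes a member. At most $t$ batches are accepted. So there are at most $2tQ^2$ audited phases, each with at most $t$ tasks. By Lemma 3, the event has probability at most $2t^2Q^2e^{-5\Lambda}\le\varepsilon/8$.

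Outside these events, every task removed from TASKS has been performed. By $(\ast)$, the last sweep cannot end with TASKS nonempty, because some volunteer never crashes. ∎

**Lemma 5.** *Consider an epoch of sweep $s$ that removes $u$ tasks. In every execution, it lasts*

- *$O(R+\sqrt t+u/N)$ rounds if it is direct;*
- *$O(R+R\sqrt{t/N}+\Lambda u/N)$ rounds if it is audited.*

*Proof.* Recruiting takes $O(R')$ and $O(R)$ rounds, respectively.

A direct phase takes $2a$ rounds, and there are three cases.

- More than $a/2$ members are missing. Charge the phase to the deleted members. All such phases take $O(R')$ rounds.
- At least half answer and $z\ge g^2$. Then at least $g^2/2$ tasks are removed. All such phases take $O(u/g)=O(\sqrt t+u/N)$ rounds.
- At least half answer and $z<g^2$. Each share has at least $z/(2a)$ tasks, so at least a quarter of TASKS is removed. The lengths of these phases sum to $O(\sqrt t)$.

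An audited phase takes $O(R+mb/N)$ rounds, because $hR\ge N/2^{20}$. A full batch satisfies $R\le mb/N\le R+m/N$. At most one accepted batch is not full, so accepted phases take $O(R+mu/N)$ rounds in total.

There are at most $200R/\theta=O(1+R/m)$ rejections, each taking $O(R+m/N)$ rounds. The whole epoch thus takes
$$O\big(R+R^2/m+m(u+1)/N\big)$$
rounds. By the choice of $m$,
$$R^2/m\le R\sqrt{t/N},\qquad m(u+1)/N\le200\Lambda(u+1)/N+2R\sqrt{t/N}.$$
Finally, $Q\le2^sN$ gives $\Lambda=O(\ln t+\ln N+R)$, and hence $\Lambda/N=O(R+\sqrt{t/N})$. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1)$, CARAT and CARAT-D are $\varepsilon$-reliable against the $k$-Thick-Ordered $f$-Bounded adversary. Their expected work is, respectively,*
$$O\big(p+t\log(2t/\varepsilon)+(k+\ell)(Q+\sqrt{Qt})\big)\quad\text{and}\quad O\big(p+t+Q\sqrt t+(k+\ell)Q\big).$$

*Proof.* Reliability is Lemma 4. Let $n_s$ be the number of stations running at the start of sweep $s$, and put $Y=\max_s n_s/N_s$.

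If $\nu>Q$, then $Y\le\nu$. Otherwise $n_s/N_s\le2^s$ always, and by $(\ast)$ this ratio is at most 1 unless sweep $s-1$ has a bad epoch. Using (2),
$$\mathbb EY\le1+\sum_{s\ge1}2^s\,s\,8^{1-s}+\sum_{y>Q}y2^{-y}=O(1).\tag{3}$$

CARAT runs a direct epoch only if $N<2^{19}R^2$, in which case $\sqrt t=O(R\sqrt{t/N})$. So the second bound of Lemma 5 covers all of its epochs. Suppose sweep $s$ removes $u_s$ tasks. It has $s+1$ epochs, all with $N\ge N_s$, and each of its rounds costs at most $YN_s$. The total work is therefore at most
$$p+Y\cdot O\Big(\sum_s(s+1)R_s\big(N_s+\sqrt{N_st}\big)+\Lambda\sum_su_s\Big)=p+Y\cdot O\big((k+\ell)(Q+\sqrt{Qt})+\Lambda t\big).$$
Since $t\ln Q\le t\ln t+Q$, the first bound follows from (3). The same summation with the first bound of Lemma 5 gives the result for CARAT-D. ∎

## 5 The lower bounds

### 5.1 Scripts and rehearsals

Fix a constant $\varepsilon<1$ and an $\varepsilon$-reliable algorithm of expected work at most $W$. Failure-free executions show that $W\ge p$ and $W\ge(1-\varepsilon)t$. After multiplying $W$ by a constant, we may assume $W\ge\max\{q,t\}$.

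Choose $\delta>0$ small in terms of $\varepsilon$, and put
$$T=\lceil W/(\delta^2q)\rceil\le2W/(\delta^2q).$$
Each proof below assumes that $W$ is at most $\gamma$ times the claimed bound. It then shows that the algorithm errs with probability $1-O(\delta)-o(1)$, a contradiction. Here $o(\cdot)$ refers to $\gamma\to0$ with $\delta$ fixed, uniformly in $t,p,f,k$. Our adversaries are randomized, which is harmless since error and expected work are averages.

**Scripts.** Imagine that every station tosses coins in every round. The coins and the feedback determine what a station does as long as it is not crashed. (Extend the algorithm arbitrarily to impossible feedback.) This sequence of actions, up to its halt or the end of round $T$, is the station's *script*. A *doer* of task $x$ is a station whose script contains $x$.

**Rehearsals.** Give each station an independent *label*, consisting of a type and an index. The type is *core* with probability $\mu$ and *decoy* otherwise. The index is uniform in $\{1,\dots,\kappa\}$. Stations with equal labels form a chain.

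A *rehearsal* generates $T$ rounds of feedback. In each round it *inspects*, in order of identifiers, the stations whose scripts transmit. It declares each *present* or *absent*, and stops once two are present. The feedback is what the present stations would produce. Decoys are always absent, and each proof specifies a rule for core stations.

Let $I$ be the set of stations ever inspected, and let $V$ be the total length of the scripts of all other stations. The *record* consists of the algorithm's coins, the labels of $I$, and the random bits read by the rule. If the rule uses nothing else, then given the record, the labels outside $I$ are still independent with their original distribution.

**Attacks.** An *attack* runs a rehearsal and crashes whole chains online, ignoring the bound $f$. It crashes all remaining stations in round $T+1$. A run is *faithful* if, in each of the first $T$ rounds, the stations declared absent are crashed and those declared present are not.

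**Lemma 6.** *Suppose $2\kappa\le k$.*

*(a) Let an attack be always faithful. Let $G$ be an event determined by the record, on which $|I|\le\delta q$ and each station outside $I$ survives $T$ rounds with conditional probability at least $1/2$. Then $\Pr[G\text{ and }V>W/\delta]\le4\delta$.*

*(b) Suppose that with probability $1-\alpha$ all of the following hold: the attack is faithful, $|I|\le\delta q$, $V\le3W/\delta$, and some task with at most $\delta q$ doers outside $I$ is never performed. Then the algorithm errs with probability at least $1-\alpha-5\delta$.*

*Proof.* A legal adversary chooses an independent uniformly random set $Z$ of $p-f$ stations. It declares the others crash-prone and orders each chain by identifiers. It then simulates the attack and crashes the same stations, except those in $Z$.

Suppose the run is faithful and $Z\cap I=\emptyset$. By induction on rounds, the real feedback equals that of the rehearsal. Indeed, two present stations collide, and if fewer are present then all scripted transmitters have been inspected. So non-crashed stations follow their scripts. Note also that $Z$ meets a given set $X$ with probability at most $|X|/q$.

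(a) On $G$, each station outside $I$ executes its whole script with conditional probability at least $(1-\delta)/2\ge1/4$. Hence $\mathbb E[V\mathbf 1_G]\le4W$, and Markov's inequality applies.

(b) Let $X$ consist of $I$, the doers of the missed task, and the stations whose scripts have length $T$. Then $|X|\le2\delta q+V/T\le5\delta q$. If $Z$ avoids $X$, the stations of $Z$ halt without performing the task, and no other station performs it. ∎

### 5.2 The oblivious adversary

**Theorem 2.** *Against oblivious $f$-Bounded adversaries, $W=\Omega(\min\{q\sqrt t,\ t\log t\})$, even with collision detection.*

*Proof.* Suppose $W\le\gamma\min\{q\sqrt t,t\log t\}$. Since $W\ge t$, we have $\log t\ge1/\gamma$ and $\sqrt t\le\gamma q$. Also $T=o(\sqrt t)$.

Take $\mu=1/2$ and $\kappa=1$. Core stations are always present, and the attack crashes the decoys in round 1. The adversary built in Lemma 6 is then oblivious, and its two chains can be concatenated. So the lemma applies for every $k$.

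At most $2T$ core stations are inspected, so $\mathbb E|I|\le4T=o(q)$. By Lemma 6(a), with probability $1-O(\delta)-o(1)$ we have $|I|\le\delta q$ and $V\le W/\delta$. Condition on such a record.

At most $2T^2\le t/4$ tasks have an inspected core doer. At most $t/4$ tasks have more than $d=4W/(\delta t)$ doers outside $I$, where $d=o(\log t)$ and $d=o(q)$. From the other tasks, greedily select at least
$$\frac{t}{2(dT+1)}\ge t^{1/3}$$
tasks whose sets of doers outside $I$ are pairwise disjoint.

A selected task is missed if all these doers are decoys. These events are independent, and each has probability at least $2^{-d}\ge t^{-1/4}$. So one of them occurs with probability at least $1-\exp(-t^{1/12})=1-o(1)$. Apply Lemma 6(b). ∎

### 5.3 Hiding an attack among false alarms

**Theorem 3.** *Against the $k$-Thick-Ordered $f$-Bounded adversary, $W=\Omega(\min\{q\sqrt t,\ k\sqrt{qt}\})$, even with collision detection.*

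*Proof.* Suppose $W\le\gamma\min\{q\sqrt t,k\sqrt{qt}\}$. Since $W\ge\max\{q,t\}$, we have $k\ge1/\gamma$ and $\sqrt t\le\gamma q$. Put
$$\kappa=\lfloor k/2\rfloor,\qquad\mu=\min\{1,\sqrt{t/q}\},\qquad M=\lceil\mu W/(\delta^3t)\rceil.$$
As $\mu W/t=W/\max\{t,\sqrt{qt}\}\ge1$, rounding $M$ costs at most a factor 2. Substitution gives
$$T=o(\sqrt t),\quad T/\mu=o(q),\quad M=o(\kappa),\quad TM=o(\kappa^2),\quad\text{and } T/\mu=o(\kappa)\text{ if }\mu<1.\tag{4}$$

*The rehearsal.* Take independent bits $\xi(a,j,i)$, for $a\le M$, $j\le\kappa$ and $i\ge1$, each equal to 1 with probability $1/\kappa$. The bits with first coordinate $a$ form *layer* $a$.

Core chains are initially *open*. The first time in a round that a station of an open chain is inspected, that chain is *tested*. The $i$-th test of chain $j$ reads $\xi(1,j,i),\dots,\xi(M,j,i)$, and *closes* the chain permanently if any of them is 1. An inspected core station is present exactly when its chain is open after this step.

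**Claim 1.** *With probability $1-O(\delta)-o(1)$, we have $|I|\le\delta q$ and $V\le W/\delta$, and $I$ contains at most $T/\delta$ core stations.*

A test closes its chain with a fixed probability $\eta\le M/\kappa=o(1)$. Every other test yields a present station, so there are at most $2T$ of those. The expected number of closed chains is thus at most $2T\eta/(1-\eta)$, which is $o(\kappa)$ by (4).

While at most $\kappa/2$ chains are closed, a core station inspected for the first time is present with probability at least $1/4$. During this period, the expected number of core stations inspected is therefore at most $8T$. The expected number of all stations inspected is at most $8T/\mu$.

By (4) and Markov's inequality, the following event $G$ has probability $1-O(\delta)-o(1)$: at most $\kappa/2$ chains are closed, $|I|\le\delta q$, and $I$ contains at most $T/\delta$ core stations and at most $\kappa/2$ decoys.

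Consider the attack that crashes the chain of each station declared absent. It is faithful, because a chain is tested at most once per round. On $G$ it crashes at most half of the chains of each type. Lemma 6(a) now proves the claim.

*The attack on a task.* Choose a task $x$ uniformly at random. We first describe the attack as if the index of a station were drawn only when first needed.

The attack crashes all decoys in round 1, and crashes each core chain when it closes. In addition, before the inspections of a round, it *marks* every core station $v$ whose script is about to perform $x$ for the first time. Marking works as follows.

1. Take the next unused layer. Look at the $\kappa$ bits that the next tests of chains $1,\dots,\kappa$ would read from it. (For a closed chain, take its first unread bit.)
2. If all these bits are 0, discard the layer and repeat.
3. Otherwise choose one of the 1s uniformly. Let its position be the index of $v$, and crash that chain.

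A layer is used for marking at most once, but tests go on reading all layers. The attack *aborts* if the layers run out, or if some station would be both marked and inspected, in either order.

**Claim 2.** *This attack can be carried out online with all labels fixed in advance.*

The bits looked at in a marking have not been seen before, and their distribution is symmetric in the $\kappa$ chains. So the index of $v$ is uniform given the past, and it is independent of whether the layers run out. An index drawn at an inspection is also uniform given the past.

We therefore get the same joint distribution by drawing all indices before the execution, and drawing the bits of each marking from their conditional distribution given the index of $v$. This requires no future coins of the algorithm, which proves the claim.

*The attack succeeds.* Suppose it does not abort. Every doer of $x$ is then crashed before performing $x$. A chain crashed by a marking is either closed already or has a 1 waiting for its next test. None of its stations is ever declared present again, so the run is faithful.

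It remains to bound the probability of aborting. Couple the attack with the plain rehearsal, using the same coins, types and bits, and the same indices for unmarked stations. Marking only looks at bits and does not change them. So the two processes have the same inspections and feedback until the attack aborts. Crucially, the plain rehearsal is independent of $x$.

Given a record as in Claim 1, we have three estimates.

- The probability that $x$ has an inspected core doer is at most $T^2/(\delta t)=o(1)$.
- The expected number of doers of $x$ outside $I$ is at most $W/(\delta t)=o(q)$.
- The expected number of core doers outside $I$ is at most $\mu W/(\delta t)\le\delta^2M$.

Hence, with probability $1-O(\delta)-o(1)$, task $x$ has no inspected core doer, at most $\delta q$ doers outside $I$, and at most $\delta M$ core doers. The attack can then abort only by using all $M$ layers and finding a 1 in fewer than $\delta M$ of them.

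Whatever the past, a layer shows a 1 with probability $1-(1-1/\kappa)^\kappa>1/2$. Since $M\ge\delta^{-3}$, Fact 2 bounds the probability of such an abort by $O(\delta)$. Lemma 6(b) completes the proof. ∎

### 5.4 Keeping the channel silent

The next proof adapts the strategy of crashing lone transmitters from [3, 12]. The additional difficulty is to keep a task unperformed while the channel stays silent.

**Theorem 4.** *Without collision detection, $W=\Omega(q\min\{k,q,t\})$ against the $k$-Thick-Ordered $f$-Bounded adversary.*

*Proof.* Suppose $W\le\gamma q\min\{k,q,t\}$. Then $k\ge1/\gamma$ and $T=o(\min\{k,q,t\})$. Put $\kappa=\lfloor k/2\rfloor$.

A core station is declared present if its chain is not crashed. If the inspections of a round end with exactly one present station, its chain is crashed and it is declared absent instead. Nothing is ever heard, so the scripts depend only on the algorithm's coins. Let $V^*$ be the total length of all scripts.

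First take $\mu=1$. At most $T\le\kappa/2$ chains are crashed in the first $T$ rounds. A newly inspected station is thus initially declared present with probability at least $1/2$, which gives $\mathbb E|I|\le4T=o(q)$. By Lemma 6(a), with probability $1-O(\delta)-o(1)$,
$$V^*\le V+|I|\,T\le3W/\delta.$$
The event $V^*\le3W/\delta$ depends only on the coins. Condition on coins for which it holds.

Now take $\mu=\min\{1,t/q\}$ and a uniformly random task $x$. Crash the decoys in round 1. Before the inspections of each round, also crash the chain of every core station about to perform $x$. This attack is faithful, and $x$ is never performed.

The expected number of doers of $x$ is at most $3W/(\delta t)=o(q)$. The expected number of core doers is at most $3\mu W/(\delta t)\le3W/(\delta q)=o(k)$. So with probability $1-o(1)$, at most $\kappa/2$ core chains are crashed in the first $T$ rounds.

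While this bound holds, a newly inspected station that is not a doer has a fresh label. It is initially declared present with probability at least $\mu/2$. The expected number of such stations is therefore at most $4T/\mu=o(q)$. Hence $|I|\le\delta q$ with probability $1-o(1)$, and Lemma 6(b) applies. ∎

### 5.5 The tight bound

**Theorem 5.** *Fix $\varepsilon\in(0,1)$. For all $t,p,k\ge1$ and $0\le f<p$, the optimal expected work of an $\varepsilon$-reliable algorithm against the $k$-Thick-Ordered $f$-Bounded adversary, without collision detection, is given by (1). The implied constants depend only on $\varepsilon$.*

*Proof.* For the lower bound, add $\Omega(t+p)$ to the bounds of Theorems 2–4, and use $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$.

For the upper bound, note that $\ell=O(1)$ and $Q=\Theta(q)$. If $t\le\min\{k,q\}$, let every volunteer perform all tasks, at expected cost $O(p+qt)$. Otherwise run whichever of CARAT and CARAT-D has the smaller bound in Theorem 1. Recall that $k$ stands for $\min\{k,Q\}$ there. ∎

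## 6 COUNT — Counting Unconfirmed Tasks

The 1-RD adversary cannot react to the choice of a task in time to prevent it. It is therefore enough to estimate how many random tasks have been performed.

### 6.1 Description of COUNT

All stations take part. Let $Q$ be the least power of two that is at least $p$. Run the sweeps of CARAT with $R_s=\ell+3s$, using the following epoch with parameters $(N,R)$.

In each round, every running station performs a uniformly random task and transmits with probability $1/N$. Each message heard adds $N$ to a common counter. The epoch ends once its length reaches $12(H+R)$, where $H$ is the number of messages heard in it so far.

The stations halt after the last sweep, or as soon as the counter reaches
$$\Gamma=2\lceil t\ln(4t/\varepsilon)\rceil+Q\ln(4/\varepsilon).$$

### 6.2 Analysis of COUNT

**Theorem 6.** *COUNT is $\varepsilon$-reliable against the 1-RD adversary, with expected work $O(t\log(2t/\varepsilon)+p\log(2/\varepsilon))$. For constant $\varepsilon$ and $t\log^2t\le p^2$, this is optimal.*

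*Proof.* The set of stations acting in a round is fixed before the round's coins are tossed. We twice use the fact that a nonnegative supermartingale starting at 1 ever reaches $y$ with probability at most $1/y$.

While the number of running stations lies in $(N/2,N]$, a message is heard with probability at least $1/(2e)>1/6$. During this time $2^{-H}e^{i/12}$ is a supermartingale, where $i$ counts the rounds of the epoch. It is at least $2^R$ when $i\ge12(H+R)$.

Call an epoch bad if it starts with at most $N$ running stations and ends by the length rule with more than $N/2$. We have just shown that this has probability at most $2^{-R}=2^{-\ell}8^{-s}$. As in Section 4.2, we get $\mathbb EY=O(1)$. Also, the last sweep ends before the counter reaches $\Gamma$ with probability at most $\varepsilon/4$.

In a round with $n$ running stations, the increment $X$ of the counter satisfies
$$\mathbb Ee^{X/Q}\le1+\frac nN\big(e^{N/Q}-1\big)\le e^{2n/Q}.$$
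So $\exp((\text{counter}-2\cdot\text{work})/Q)$ is a supermartingale. Except with probability $\varepsilon/4$, the counter reaches $\Gamma$ only after $\lceil t\ln(4t/\varepsilon)\rceil$ task executions. The tasks executed are independent and uniform. That many of them miss some task with probability at most $\varepsilon/4$. This proves $\varepsilon$-reliability.

Suppose $H_s$ messages are heard in sweep $s$. Then $\sum_sN_sH_s\le\Gamma+Q$, so the work is at most
$$12Y\sum_sN_s\big((s+1)R_s+H_s\big)=Y\cdot O(Q\ell+\Gamma).$$
Optimality follows from Theorem 2 with $f=p-1$, together with the bound $\Omega(t+p)$. ∎

## 7 Transition to the channel with collision detection

Only Theorem 4 used the absence of collision detection.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $f=p-1$ and $t\ge p$. With collision detection, the optimal expected work against the $k$-Thick-Ordered adversary is*
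$$\Theta\big(t+\min\{p\sqrt t,\ t\log t+k\sqrt{pt}\}\big).$$

*Proof.* Theorems 2 and 3 give the lower bound. Groups-Together is reliable and has work $O(t+p\sqrt t)$ [3, Theorem 3]. Since $kp\le k\sqrt{pt}$, CARAT has work $O(t+t\log t+k\sqrt{pt})$. Use the better of the two. ∎

## 8 Conclusions

For reliable algorithms, an order on crashes can at best bring the work down to $t+p\sqrt t$. Once a small error is allowed, the order also lets a few stations testify for the rest. Formula (1) gives the value of this testimony up to constant factors. The guarantee relies on the bounds $k$ and $f$ supplied to the algorithm being correct.

**Open problems.** Our bounds are tight for constant $\varepsilon$, and the exact dependence on $\varepsilon$ remains open. We have not determined the complexity with collision detection outside the range of Corollary 1. Finally, it would be interesting to know which properties of an individual order, beyond its thickness, make unreported work certifiable.

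## References

[1] M. Bienkowski, M. Klonowski, M. Korzeniowski, D. R. Kowalski. Dynamic sharing of a multiple access channel. STACS 2010; arXiv:1001.3044.

[2] C. Cachin. An information-theoretic model for steganography. *Information and Computation* 192, 2004.

[3] B. S. Chlebus, D. R. Kowalski, A. Lingas. Performing work in broadcast networks. *Distributed Computing* 18, 2006.

[4] A. Clementi, A. Monti, R. Silvestri. Optimal F-reliable protocols for the Do-All problem on single-hop wireless networks. ISAAC 2002.

[5] R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics* 51, 1950.

[6] C. Dwork, J. Y. Halpern, O. Waarts. Performing work efficiently in the presence of faults. *SIAM Journal on Computing* 27, 1998.

[7] O. Fischer, R. Gelles. The task completion problem and its application to crash-resilient computation. arXiv:2605.17961, 2026.

[8] C. Georgiou, A. A. Shvartsman. *Do-All Computing in Distributed Systems*. Springer, 2008.

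[9] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry* 2, 1987.

[10] P. C. Kanellakis, A. A. Shvartsman. Efficient parallel algorithms can be made robust. *Distributed Computing* 5, 1992.

[11] J. Kleinberg. Detecting a network failure. FOCS 2000.

[12] M. Klonowski, D. R. Kowalski, J. Mirek. Ordered and delayed adversaries and how to work against them on a shared channel. *Distributed Computing* 32, 2019; arXiv:1706.08366.

[13] M. Klonowski, D. R. Kowalski, J. Mirek, P. W. H. Wong. Fault-tolerant parallel scheduling of arbitrary length jobs on a shared channel. arXiv:1710.07380.

[14] D. R. Kowalski, J. Mirek. On the complexity of fault-tolerant consensus. arXiv:1905.07063.

[15] M. Mitzenmacher, E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

[16] P. Robinson, C. Scheideler, A. Setzer. Breaking the $\tilde\Omega(\sqrt n)$ barrier: fast consensus under a late adversary. SPAA 2018; arXiv:1805.00774.
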